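\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\mainmatter
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\down}{\mathrm{down}}

\title{Solving Min-Max Problems:\\ The Optimal Comparison Constant of\\ Deterministic Few-Call Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Comparison Constant of Min-Max Problems}
\institute{}
\maketitle

\begin{abstract}
Andersson showed that a min-max problem with $n$ comparables whose ordered version takes time $\xi\geq n$ can be solved in $O(\xi\log^* n)$ time and $O(n)$ comparisons. We give a deterministic algorithm with the same running time that makes $(\gamma+o(1))n$ comparisons, where the constant $\gamma$ is defined by a comparison game. We prove that no deterministic algorithm that uses the ordered version as a black box, at most $n^{1/10}$ times, has a smaller constant. We also show that $2.409<\gamma<2.95$, using the factories of Dor and Zwick for the upper estimate. The algorithm applies to simple recursive games, maximum payoff games and widest path interdiction.
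\end{abstract}

\section{Min-Max Problems}

An instance of a \emph{min-max problem} consists of a discrete \emph{structure} $A$ and $n$ \emph{comparables} from a totally ordered set. Its answer is the comparable output by some circuit of min and max gates that depends only on $A$ and $n$. The comparables can be accessed only by comparing two of them, which takes constant time on an otherwise standard random access machine. In the \emph{ordered version}, their sorted order is part of the input. These notions are from Andersson \cite{And}, whose main theorem is that if the ordered version takes time $\xi(A,n)\geq n$, then the problem can be solved in $O(\xi(A,n)\log^* n)$ time and $O(n)$ comparisons. As in \cite{And}, we assume that the comparables are distinct; over the reals, ties can be broken by index.

Andersson's algorithm treats the ordered version as a black box. A \emph{call} submits an arbitrary permutation and returns the comparable that would be the answer if this were the sorted order. It takes time $O(\xi(A,n))$ and no comparisons, since the permutation itself answers any comparison that the solver asks for. A \emph{reduction} is a deterministic algorithm that is given $n$, learns about the instance only through comparisons and calls, and is correct for every min-max circuit and every order. We show that one constant $\gamma$ governs the number of comparisons made by efficient reductions.

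\begin{theorem}\label{thm:upper}
A min-max problem whose ordered version takes time $\xi(A,n)\geq n$ can be solved deterministically in $O(\xi(A,n)\log^* n)$ time and $(\gamma+o(1))n$ comparisons. The algorithm is a single reduction making $O(\log^* n)$ calls, and the $o(1)$ term depends only on $n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Every reduction that makes at most $n^{1/10}$ calls needs $(\gamma-o(1))n$ comparisons in the worst case, whatever its running time.
\end{theorem}

\begin{theorem}\label{thm:value}
$2.409<\log_{4/3}2\leq\gamma<2.95$.
\end{theorem}

The constant is defined, and Theorem~\ref{thm:upper} proved, in Section~\ref{sec:alg}. Sections~\ref{sec:opt} and~\ref{sec:value} prove the other two theorems, and Section~\ref{sec:app} gives applications.

The $\log^* n$ technique originates with Gabow and Tarjan \cite{GT}. It was generalized by Punnen \cite{Pun} and applied to games by Andersson et al.\ \cite{AHMS}. Chechik et al.\ \cite{CKTZZ} gave a faster randomized algorithm for bottleneck paths and trees; their claimed linear-time algorithm for games was refuted by Gorbachev \cite{Gor}. To our knowledge, the leading constant of the comparison bound has not been studied for general min-max problems. Repeated halving, as in the first algorithm of \cite{And}, computes exact medians of $n,n/2,n/4,\ldots$ elements, and so pays twice the constant of the median algorithm it uses.

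The median is itself a min-max problem, and for it much more is known. Sch\"onhage, Paterson and Pippenger \cite{SPP} find it with $3n+o(n)$ comparisons, and Dor and Zwick \cite{DZ} with $2.95n$, by mass-producing partial orders in \emph{factories}. We show that such factories work for every min-max problem, with no loss in the constant and with few calls. Recent work \cite{Med} improves the bounds for the median further; the figures reported in \cite{Small} are $2.8752n$ from above and $2.32n$ from below. We have not checked whether that construction is a factory of the kind used in Section~\ref{sec:value}. The number $\log_{4/3}2$, and the idea of counting compatible partitions, come from Paterson \cite{Pat}, who proposed this constant for the median. Our lower bounds concern reductions and do not settle his conjecture.

Two further ideas are borrowed. Letting one call serve many simultaneous searches is in the spirit of parametric search \cite{Meg,Cole}. Reaching an optimum without knowing its value, by exhaustive search on tiny instances, follows Pettie and Ramachandran \cite{PR}.

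We do not improve the running time in Andersson's theorem, and we do not determine $\gamma$ numerically. The $o(1)$ term in Theorem~\ref{thm:upper} is not meant to be small for practical $n$.

\section{Algorithms}\label{sec:alg}

Let $X$ be the set of comparables, from now on called \emph{elements}, and let $z$ be the answer. For $S\subseteq X$, let $F(S)$ be the output of the circuit when the inputs in $S$ are $1$ and the others are $0$. Then $F$ is monotone, $F(\emptyset)=0$ and $F(X)=1$, and every such function comes from a min-max circuit. The answer is the unique element with
\[
F(\{x: x\geq z\})=1\qquad\text{and}\qquad F(\{x:x>z\})=0 .
\]
We write the permutation in a call as a list from largest to smallest. The call returns the last element of the shortest prefix on which $F$ is $1$. In particular, one call evaluates $F(S)$ for any $S$.

We write $x\preceq y$ if $x\leq y$ follows from the comparisons made so far. If $K\geq2$ is a power of two, recursive median finding \cite{BFPRT} \emph{splits} $s$ keys into $K$ classes, consecutive in the sorted order and of size at most $\lceil s/K\rceil$, in $O(s\log K)$ time and comparisons. This includes finding the extremes of each class. Empty classes are ignored.

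\subsection{Two Basic Tools}

The saving over repeated halving comes from the fact that a useful call does not require a common threshold for all elements. The two sides may overlap.

\begin{lemma}\label{lem:overlap}
Suppose that $x\geq a$ for all $x\in S$ and $x\leq b$ for all $x\notin S$. If $F(S)=1$ then $z\geq a$, and if $F(S)=0$ then $z\leq b$.
\end{lemma}
\begin{proof}
We have $\{x:x>b\}\subseteq S\subseteq\{x:x\geq a\}$, and $F$ is monotone.\qed
\end{proof}

The second tool is Andersson's theorem, in a form that lets us finish the job once few candidates remain.

\begin{lemma}[essentially \cite{And}]\label{lem:finish}
Suppose that $z\in Y$, and that for each element outside $Y$ we know whether it is above or below $z$. Then $z$ can be found with $O(|Y|)$ comparisons, $O(\log^* n)$ calls and $O(n\log^* n)$ further time.
\end{lemma}
\begin{proof}
While $t\geq2$ candidates remain, put $r=|Y|/t$ and split them into $2^{\lceil\sqrt r\rceil}$ classes. Make a call that lists the elements known to be above $z$, then the classes in decreasing order, and then the rest. The element returned lies in the class of $z$, which becomes the new set of candidates. The round costs $O(t\sqrt r)=O(|Y|/\sqrt r)$ comparisons. Unless it is the last round, it multiplies $r$ by at least $\max(3/2,\,2^{\sqrt r-1})$. The costs therefore decrease geometrically, and there are $O(\log^* n)$ rounds.\qed
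\end{proof}

\begin{remark}
Determinism is essential in Theorem~\ref{thm:lower}. Partitioning $t$ candidates around the median of a random sample of size $\sqrt t$, as in \cite{FR}, costs $t+o(t)$ comparisons, and one call then leaves $(1/2+o(1))t$ candidates with probability $1-o(1)$. A constant number of such rounds followed by Lemma~\ref{lem:finish} gives $(2+\varepsilon)n$ expected comparisons, for any fixed $\varepsilon>0$.
\end{remark}

\subsection{The Cut Game}

A player faces $m$ elements with an unknown order and an unknown \emph{cut}: each element is \emph{high} or \emph{low}, and all high elements are above all low ones. Either kind may be absent. A referee makes announcements about the cut. An element $x$ is \emph{settled} if $x\preceq a$ for some $a$ announced low, or $x\succeq b$ for some $b$ announced high. The player has two kinds of moves.
\begin{enumerate}
\item \emph{Compare} two elements.
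\item \emph{Offer} a pair $(a,b)$ with $a\preceq b$ such that every unsettled $x$ satisfies $x\succeq a$ or $x\preceq b$. At least one of the statements ``$a$ is low'' and ``$b$ is high'' is true. The referee announces a true one of its own choice.
\end{enumerate}
The game ends when all elements are settled. A history of outcomes and announcements is \emph{possible} if some order and cut agree with it.

Let $G(m)$ be the least worst-case number of comparisons of a deterministic strategy that ends the game with at most $\lceil m^{4/5}\rceil$ offers. Such strategies exist: sort, and then repeatedly offer $(p,p)$ for a median $p$ of the unsettled elements, which takes at most $\lceil\log_2(m+1)\rceil$ offers. We define
\[
\gamma=\liminf_{m\to\infty}G(m)/m .
\]

We want to play the game on many small blocks of elements at once, with the cut just below $z$. Lemma~\ref{lem:overlap} can answer the most extreme of the pending offers, but one call per offer is far too many. We will instead guess the answers to many offers at a time and confirm the guesses later.

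\subsection{Guessing in Batches}

We describe the method abstractly, because it is used again in Section~\ref{sec:value}. An \emph{item} is a triple $(W,a,b)$, where $W\subseteq X$, $a\preceq b$, and every $x\in W$ satisfies $x\succeq a$ or $x\preceq b$. Items are made by a \emph{producer}, which may compare elements but makes no calls, and which interacts with a \emph{scheduler} as follows.

The producer first delivers a \emph{batch} (a set of items) of depth $1$. An item is \emph{waiting} until the scheduler hands it back. The scheduler hands back several items of one batch at a time, together with a \emph{guess}. A \emph{low guess} has a \emph{pivot} $p$ with $a\preceq p$ for all these items, and expresses the belief that $p\leq z$. A \emph{high guess} has a pivot $p$ with $p\preceq b$ for all these items, and expresses the belief that $p\geq z$. The producer responds with a new batch, possibly empty, whose depth is one larger.

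The producer may also \emph{dump} any element, \emph{attach} an element $x\preceq p$ to a low guess with pivot $p$, or attach an element $x\succeq p$ to a high guess with pivot $p$. These actions are permanent. After each delivery it must satisfy the following condition:
\begin{quote}
($*$) Every element is dumped, or attached to a guess, or in the set $W$ of a waiting item.
\end{quote}

The scheduler maintains bounds $\lo\leq z\leq\hi$ with $\lo<\hi$. A guess with pivot $p$ is \emph{open} if $\lo<p<\hi$. A low guess is \emph{confirmed} if $p\leq\lo$ and \emph{refuted} if $p\geq\hi$; for a high guess the two terms are exchanged. The bounds only tighten, so a guess that is confirmed or refuted stays so. The \emph{pool} consists of the dumped elements and the elements attached to refuted guesses.

Let $K\geq2$ be a power of two. On delivery, each batch is split into $K$ \emph{$a$-classes} in increasing order of $a$, and separately into $K$ \emph{$b$-classes} in decreasing order of $b$. The scheduler runs as follows.

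\begin{enumerate}
\item $\lo:=-\infty$, $\hi:=+\infty$. Receive the first batch.
\item\label{st:guess} Apply the following rules until neither is applicable.
\begin{enumerate}
\item If a batch has a waiting item and all low guesses made for this batch are confirmed, take its first $a$-class that has a waiting item. Hand back the waiting items of that class with a low guess, whose pivot is the largest $a$ in the class.
\item If a batch has a waiting item and all high guesses made for this batch are confirmed, take its first $b$-class that has a waiting item. Hand back the waiting items of that class with a high guess, whose pivot is the smallest $b$ in the class.
\end{enumerate}
\item If no guess is open, stop.
\item\label{st:set} Let $p^-$ and $p^+$ be the smallest and largest pivots of open guesses. Form a set $S$ with $x\geq p^-$ for all $x\in S$ and $x\leq p^+$ for all $x\notin S$.
\item If $F(S)=1$ then $\lo:=p^-$, else $\hi:=p^+$. Go to Step~\ref{st:guess}.
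\end{enumerate}

\begin{lemma}\label{lem:sched}
Suppose that every nonempty batch has depth at most $Q$, and put $R=(2K)^{Q+1}$. Let $I$ be the total number of items and $P$ the final pool.
\begin{enumerate}
\item[(i)] The scheduler makes at most $R$ guesses and at most $R$ calls. When it stops, no item is waiting, and every element outside $P$ is known to be at most $\lo$ or known to be at least $\hi$.
\item[(ii)] At most $2I/K+2R$ items are handed back with guesses that are never confirmed.
\item[(iii)] Not counting those of the producer, $O(I\log K+|P|\log R+R^3)$ comparisons are made.
\end{enumerate}
\end{lemma}
\begin{proof}
Each batch gives rise to at most $2K$ guesses, and each guess to one batch. Hence there are at most $R$ nonempty batches and at most $R$ guesses. We keep all pivots sorted, at a cost of $O(R^2)$ comparisons, so the status of every guess is known.

Let $(W,a,b)$ be an item that is waiting after Step~\ref{st:guess}. Since neither rule applies, its batch has an unconfirmed low guess, with pivot $p$, and an unconfirmed high guess, with pivot $p'$. The item lies in later classes than those used for these guesses, so
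\[
\lo<p\leq a\leq b\leq p'<\hi .
\]
Thus both guesses are open, and $p^-\leq a\leq b\leq p^+$.

We can now form $S$ in Step~\ref{st:set}. Consider first an element $x$ outside the pool, and use ($*$). If $x$ belongs to a waiting item $(W,a,b)$, put it in $S$ if $x\succeq a$; otherwise $x\preceq b\leq p^+$, and we leave it out. If $x$ is attached to a high guess, that guess is open or confirmed, so $x\geq p^-$ and we put $x$ in $S$. Symmetrically, if $x$ is attached to a low guess then $x\leq p^+$, and we leave it out. None of this requires comparisons.

A pool element is put in $S$ exactly when it is at least $p^-$. To decide this cheaply, call the elements that entered the pool since the previous call an \emph{instalment}, and split each instalment into $R$ classes, once. This costs $O(|P|\log R)$ comparisons in total. Before a call, we compare $p^-$ with the maximum of each class, and, in each instalment, with all elements of the lowest class whose maximum is at least $p^-$. There are at most $R$ instalments, so this costs $O(R^2+|P|/R)$ comparisons per call.

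By Lemma~\ref{lem:overlap}, each call preserves $\lo\leq z\leq\hi$. It also preserves $\lo<\hi$, and at least one guess ceases to be open. So there are at most $R$ calls. At the end no guess is open, and hence no item is waiting. By ($*$), every element outside $P$ is then attached to a confirmed guess. This proves (i), and adding $O(I\log K)$ for splitting the batches gives (iii).

In a batch $B$, only the last low guess and the last high guess can remain unconfirmed. Each involves at most $\lceil|B|/K\rceil$ items. Summing over the batches gives (ii).\qed
\end{proof}

When the scheduler stops, we apply Lemma~\ref{lem:finish} to the set $Y$ consisting of $P$ and those of $\lo,\hi$ that are finite. This finds $z$ with $O(\log^* n)$ more calls, and its comparisons are absorbed in the bound (iii).

\subsection{Playing on Blocks}

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix $m\geq2$ and a strategy that attains $G(m)$. Let $Q=\lceil m^{4/5}\rceil$, and let $K$ be the least power of two with $K\geq m^3$.

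The producer forms $\lfloor n/m\rfloor$ blocks of $m$ elements and dumps the remaining elements. In each block it runs the strategy up to the first offer $(a,b)$. This gives the item $(W,a,b)$, where $W$ is the set of unsettled elements of the block. When an item is handed back, the producer announces ``$a$ is low'' in the case of a low guess and ``$b$ is high'' in the case of a high guess. It then continues the strategy up to the next offer, which gives an item of the new batch, or to the end of the game. An element that becomes settled is attached to the guess behind an announcement that settles it.

Announcements may be false. If the history of a block ceases to be possible, the producer dumps the block and abandons it. Every move is thus made from a possible history, so each block makes at most $G(m)$ comparisons and at most $Q$ offers. Condition ($*$) holds, the depth is at most $Q$, and $I\leq Qn/m$.

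Regard the elements $x\geq z$ as high. Consider a block that does not contain $z$ and all of whose guesses are eventually confirmed. A confirmed low guess gives $a\leq\lo\leq z$, and hence $a<z$. A confirmed high guess gives $b\geq\hi\geq z$. So all announcements to this block are true, and it contributes nothing to the pool. By Lemma~\ref{lem:sched}(ii),
\[
|P|\leq m\,(2+2I/K+2R)=O(n/m^2+mR).
\]
We have $\log R=O(m\log m)$ and $I\log K=O(nm^{-1/5}\log m)$. Hence, for an absolute integer constant $C_0$, the whole algorithm makes at most
\begin{equation}\label{eq:cost}
\Bigl(\frac{G(m)}{m}+\frac{C_0}{\lfloor m^{1/6}\rfloor}\Bigr)n+C_0R^3
\end{equation}
comparisons, and it makes $R+O(\log^* n)$ calls.

It remains to choose $m$. Let $M=2+\log^*\log^* n$. A strategy for $m\leq M$ that repeats no comparison is a binary tree of depth $O(M^2)$ with $O(M^2)$ possible moves at each node. Exhaustive search therefore finds $G(m)$ and an optimal strategy for all $m\leq M$ in time $2^{2^{O(M^2)}}=O(\log^* n)$, without touching the input. We choose the $m\in[2,M]$ that minimizes the bracket in (\ref{eq:cost}). As $n\to\infty$, this minimum tends to the infimum of the bracket over all $m\geq2$, which is at most $\gamma$.

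Any fixed polynomial in $m$ and $R$ is $O(\log^* n)$. So the last term of (\ref{eq:cost}) is $o(n)$, and there are $O(\log^* n)$ calls. Outside the calls and Lemma~\ref{lem:finish}, the time is $n$ times such a polynomial. Since $\xi(A,n)\geq n$, the total time is $O(\xi(A,n)\log^* n)$.\qed
\end{proof}

\section{Optimality}\label{sec:opt}

We now turn an arbitrary reduction into a strategy for the cut game. The difficulty is that a reduction may evaluate $F(S)$ without knowing any small collection of elements that bound $S$ from below or its complement from above. An offer requires a single bound on each side. Computing these as an exact minimum and maximum would cost a linear number of comparisons per call. The next lemma, proved in the Appendix, finds adequate bounds much more cheaply.

For a vertex $x$ of a digraph, let $\up(x)$ be the set of vertices reachable from $x$, and let $\down(x)$ be the set of vertices that reach $x$. Both sets contain $x$. Throughout, $C$ is a fixed constant, $t=\lceil n^{1/4}\rceil$ and $s=t^3$.

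\begin{lemma}\label{lem:bound}
Let $D$ be a digraph on at most $n$ elements with at most $Cn$ arcs, where each arc $(x,y)$ is a known relation $x<y$. Let $L$ be a nonempty set of vertices with $|\up(\ell)|>s$ for all $\ell\in L$. With $O(n^{7/8}\log n)$ comparisons we can find a vertex $b$ and a \emph{witness} $\ell\in L$ such that $x\preceq b$ for all $x\in L$, and $y\succeq b$ for all but at most $s$ elements $y\in\up(\ell)$.
\end{lemma}

\begin{proposition}\label{prop:sim}
If $n$ is sufficiently large and some reduction for $n$ elements makes at most $c\leq Cn$ comparisons and at most $n^{1/10}$ calls, then $G(n)\leq c+O(n^{0.98})$.
\end{proposition}
\begin{proof}
The player simulates the reduction and answers its comparisons and calls.

\smallskip\noindent\emph{Comparisons.}
Each element is \emph{raised}, \emph{active} or \emph{sunk}. In the \emph{pretended order}, the raised elements are at the top, the sunk ones are at the bottom, and the active ones lie between them in their true order. When the reduction compares two active elements, the player makes this comparison and records it as an arc from the smaller to the larger. Let $D$ be the digraph of these arcs on the currently active elements. All other comparisons are answered from the pretended order at no cost.

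To \emph{raise} an active element $\ell$, the player makes all of $\up(\ell)$ raised. These elements are placed directly below the previously raised ones, in an order that respects $D$. No arc of $D$ leaves $\up(\ell)$, so the pretended order still agrees with all earlier answers. \emph{Sinking} an element $u$ is the symmetric operation on $\down(u)$. At the start, the player raises one element and sinks another. An element that is neither active nor settled is called \emph{spare}.

\smallskip\noindent\emph{Calls.}
The player labels sets with $0$ and $1$, starting with $0$ for $\emptyset$ and $1$ for $X$, and maintains two invariants:
\begin{enumerate}
\item[(a)] every $0$-set omits a raised element, and every $1$-set contains a sunk element;
\item[(b)] no $1$-set is contained in a $0$-set.
\end{enumerate}
A call is answered by binary search over the prefixes of the submitted list. After at most $\lceil\log_2n\rceil$ labellings, two consecutive prefixes have labels $0$ and $1$, and the player returns the element by which they differ.

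A set $S$ is labelled as follows. If it contains a $1$-set it gets the label $1$, and if it is contained in a $0$-set it gets the label $0$. Both invariants are then preserved. In the remaining cases either label preserves (b), so only (a) matters. If $S$ contains a sunk element, label it $1$. Otherwise, if it omits a raised element, label it $0$. Otherwise, let $U$ and $L$ be the sets of active elements inside and outside $S$. It suffices to sink an element of $U$ and use the label $1$, or to raise an element of $L$ and use the label $0$. The player proceeds as follows.

\begin{enumerate}
\item If some $u\in U$ has $|\down(u)|\leq s$, sink it. Failing that, if some $\ell\in L$ has $|\up(\ell)|\leq s$, raise it. In either case the labelling is done.
\item If $L\neq\emptyset$, apply Lemma~\ref{lem:bound} to get an upper bound $b$ for $L$ and a witness. If $U\neq\emptyset$, apply its mirror image to get a lower bound $a$ for $U$ and a witness.
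\item If both bounds exist, compare them, and if $a\leq b$, offer $(a,b)$. In all other cases, offer $(a,a)$ and then $(b,b)$, omitting an offer whose element does not exist. Before each offer, compare every spare element with the first member of the pair.
\item As soon as $a$ is announced low, sink its witness; as soon as $b$ is announced high, raise its witness. In either case the labelling is done.
\item\label{st:end} If neither happens, abandon the simulation. Sort the spare elements and settle them by binary search with offers $(p,p)$.
\end{enumerate}

The offers are legal. The active elements are covered by $(a,b)$ by the choice of the bounds. If $b<a$, or if only one bound exists, then every active element is comparable under $\preceq$ with each existing bound. The spare elements are covered by the extra comparisons.

In Step~\ref{st:end}, $a$ has been announced high and $b$ low, as far as they exist. All active elements are then settled, so this step ends the game. In the other cases, all but at most $s$ of the newly raised or sunk elements are settled. Each labelling therefore creates at most $s$ spare elements.

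\smallskip\noindent\emph{Termination.}
Consider any moment between two steps of the reduction, and let $H$ be the set of raised elements. Define $F_0(S)=1$ if and only if $S$ contains a $1$-set. Define $F_1(S)=1$ if and only if $F_0(S)=1$ or $S\supseteq H$. Both functions are monotone, and by (a) and (b) both agree with all labels, including those of $\emptyset$ and $X$. Together with the pretended order, each is thus an instance on which the reduction would have received exactly the answers given so far.

By (a), $F_0(H)=0$, while $F_1(H)=1$. Since $H$ is a prefix of the pretended order, the answer lies outside $H$ for $F_0$ and inside $H$ for $F_1$. The reduction therefore cannot halt. As it is running on a genuine instance, it also cannot exceed $c$ comparisons or $n^{1/10}$ calls. It follows that the game ends while the simulation is within these limits. In particular, $D$ always has at most $Cn$ arcs.

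\smallskip\noindent\emph{Cost.}
There are at most $q=n^{1/10}\lceil\log_2n\rceil$ labellings and at most $qs+2$ spare elements. The number of offers is at most $2q+\lceil\log_2(n+1)\rceil$, which is less than $n^{4/5}$ for large $n$. The number of comparisons is at most
\[
c+O\bigl(qn^{7/8}\log n+q^2s+qs\log n\bigr)=c+O(n^{0.975}\log^2n).
\]
This proves the proposition.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:finish} with $Y=X$ is a reduction with $O(n)$ comparisons and $O(\log^* n)$ calls, so $\gamma$ is finite by Proposition~\ref{prop:sim}. Now take $C=\gamma+1$. A reduction with at most $n^{1/10}$ calls and worst-case comparison count $c$ has either $c>Cn$ or $c\geq G(n)-O(n^{0.98})\geq(\gamma-o(1))n$.\qed
\end{proof}

\section{Estimating the Constant}\label{sec:value}

The two subsections below prove Theorem~\ref{thm:value}.

\subsection{Counting Cuts}

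We use Daykin's inequality \cite{Day}: for families $\mathcal A$ and $\mathcal B$ of subsets of a finite set,
\[
|\mathcal A|\,|\mathcal B|\leq|\mathcal A\vee\mathcal B|\,|\mathcal A\wedge\mathcal B|,
\]
where $\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ consist of the unions and the intersections of a member of $\mathcal A$ with a member of $\mathcal B$.

During a cut game on $m$ elements, let $\mathcal T$ be the family of sets that are upward closed under $\preceq$, contain every element announced high, and contain no element announced low. This family is closed under union and intersection. It has $2^m$ members at the start and at most one at the end. The history is possible as long as $\mathcal T\neq\emptyset$: take a member as the set of high elements, and order it and its complement in agreement with $\preceq$.

Suppose that the player compares $x$ and $y$. If the outcome is already implied, $\mathcal T$ does not change. Otherwise, let $\mathcal A$ consist of the members that contain $x$ but not $y$, and $\mathcal B$ of those that contain $y$ but not $x$. One outcome removes exactly $\mathcal A$, and the other removes exactly $\mathcal B$. The four families $\mathcal A$, $\mathcal B$, $\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ are disjoint subfamilies of $\mathcal T$. If the first two both had more than $|\mathcal T|/4$ members, the sizes of the last two would have sum less than $|\mathcal T|/2$ and product less than $|\mathcal T|^2/16$. This contradicts Daykin's inequality, so some outcome keeps at least three quarters of $\mathcal T$.

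For an offer $(a,b)$, each member of $\mathcal T$ omits $a$ or contains $b$, so some announcement keeps at least half of $\mathcal T$. Making these choices against an optimal strategy gives
\[
2^m\,(3/4)^{G(m)}\,2^{-\lceil m^{4/5}\rceil}\leq1 ,
\]
and hence $\gamma\geq\log_{4/3}2$.

\subsection{Factories}

A \emph{$k$-spider} consists of a \emph{centre}, an \emph{upper part} of between $k$ and $2k$ elements known to be larger than the centre, and a \emph{lower part} of between $k$ and $2k$ elements known to be smaller. A \emph{green factory with element cost $\kappa$} is a deterministic comparison procedure, defined for every sufficiently large $k$, with the following properties.
\begin{enumerate}
\item It is supplied with elements and outputs $k$-spiders made from the elements it holds. It stalls only when it holds $O(k^2)$ elements.
\item For each spider, the user may later return either the whole upper part or the whole lower part to the factory.
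\item Its total number of comparisons is at most $O(k^2)$ plus $\kappa$ times the number of elements that are output and then not returned.
\end{enumerate}
Dor and Zwick \cite[Section~2]{DZ}, building on \cite{SPP}, give a green factory with element cost $\kappa<2.95$; in their terminology, $\kappa$ bounds both the lower and the upper element cost. The upper estimate in Theorem~\ref{thm:value} therefore follows from the next proposition.

\begin{proposition}\label{prop:factory}
If there is a green factory with element cost $\kappa$, then $\gamma\leq\kappa$.
\end{proposition}
\begin{proof}
Fix a power of two $Q\geq2$, and put $K=Q^2$ and $k=\lceil n^{1/4}\rceil$. We use the scheduler with the following producer. It supplies all $n$ elements to the factory and runs it until it stalls. Each spider, with element set $W$ and centre $c$, is an item $(W,c,c)$ of the first batch.

When spiders of depth less than $Q$ are handed back with a low guess, the producer attaches their centres and lower parts to the guess and returns their upper parts to the factory. It runs the factory until it stalls, and delivers the new spiders as the next batch. High guesses are treated symmetrically. When spiders of depth $Q$ are handed back, their elements are dumped and the new batch is empty. Finally, whenever the factory stalls, the elements it holds are dumped, although they also remain in the factory. Condition ($*$) holds.

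An element is output without being returned at most once, so the factory makes at most $\kappa n+O(k^2)$ comparisons. Every spider has at least $k$ elements that are not returned, so $I\leq n/k$.

Let $N_d$ be the total size of the spiders of depth $d$. A spider returns at most two thirds of its elements, and the factory stalls at most $R+1$ times. Hence $N_1\leq n$ and $N_{d+1}\leq\frac23N_d+O(Rk^2)$. The pool consists of the elements of spiders of depth $Q$, the elements held at stalls, and the elements attached to refuted guesses. By Lemma~\ref{lem:sched}(ii),
\[
|P|\leq(2/3)^{Q-1}n+O(Rk^2)+(2I/K+2R)(2k+1)=O(n/Q^2)+o(n).
\]
Here $R$ is a constant with $\log R=O(Q\log Q)$. Lemmas~\ref{lem:sched} and~\ref{lem:finish} now give a reduction with $O(\log^* n)$ calls and
\[
\bigl(\kappa+O((\log Q)/Q)+o(1)\bigr)\,n
\]
comparisons. By Theorem~\ref{thm:lower}, $\gamma\leq\kappa+O((\log Q)/Q)$, and $Q$ can be taken arbitrarily large.\qed
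\end{proof}

\section{Applications to Games}\label{sec:app}

By Theorems~\ref{thm:upper} and~\ref{thm:value}, every min-max problem with $\xi(A,n)\geq n$ can be solved deterministically in $O(\xi(A,n)\log^* n)$ time and $2.95n+O(1)$ comparisons. We apply this to the three problems of \cite{And}. Each is given by a digraph $(V,E)$ without isolated vertices.

\subsection{Simple Recursive Games}

Two players move a token along the arcs until it reaches a terminal, which carries a payoff. Infinite play has payoff zero. The value of a given starting position is a min-max function of the $n$ payoffs, counting zero as one of them, and the ordered version takes $O(|E|)$ time \cite{AHMS,And}. The value can thus be found in $O(|E|\log^* n)$ time with $2.95n+O(1)$ comparisons.

\subsection{Maximum Payoff Games}

Here the play is infinite, and the payoff is the largest weight of an arc that it traverses. The ordered version takes linear time \cite{And}. So the value of a given starting position can be found in $O(|E|\log^*|E|)$ time with $2.95|E|+O(1)$ comparisons.

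\subsection{Widest Path Interdiction}

An interdictor removes at most a prescribed number of outgoing arcs at each vertex, so as to minimize the width of the widest path from a source to a destination. The ordered version again takes linear time \cite{And}, and we obtain $O(|E|\log^*|E|)$ time and $2.95|E|+O(1)$ comparisons.

Theorem~\ref{thm:lower} does not exclude a smaller constant for an algorithm that exploits the structure of one of these games. For interdiction, however, any such algorithm also finds medians: join the source to the destination by $n$ parallel arcs, and allow $\lfloor n/2\rfloor$ removals.

\section*{Appendix: Finding an Upper Bound}

We prove Lemma~\ref{lem:bound}. The digraph $D$ is acyclic, and $D[Z]$ denotes its subgraph induced by $Z$. A vertex is \emph{central} in $D[Z]$ if, within $D[Z]$, it reaches at least $t$ other vertices and is reached from at least $t$ other vertices.

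\subsection*{Graphs Without Central Vertices}

\begin{lemma}\label{lem:sparse}
If $D[Z]$ has no central vertex, then at most $(C+2)n/t$ vertices reach more than $s$ vertices in $D[Z]$.
\end{lemma}
\begin{proof}
Work in $D[Z]$. Call $x$ a \emph{top} vertex if $|\up(x)|\leq t$, and a \emph{bottom} vertex if $|\down(x)|\leq t$. Every vertex is of at least one kind. We count the pairs $(x,y)$ with $y\in\up(x)$. In at most $2nt$ of them, $x$ is top or $y$ is bottom. In any other pair, $x$ is bottom and $y$ is not, so a path from $x$ to $y$ has an arc from a bottom vertex to a top vertex. Each such arc accounts for at most $t^2$ pairs. There are thus at most $(C+2)nt^2$ pairs in all, and $s=t^3$.\qed
\end{proof}

\subsection*{Probing One Vertex}

Call a vertex $\theta$ a \emph{bound} if $x\preceq\theta$ for all $x\in L$. Call it \emph{good} if, for some $\ell\in L$, all but at most $s$ elements $y\in\up(\ell)$ satisfy $y\succeq\theta$. Both properties persist when more comparisons are made. Our goal is a good bound.

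We use the following observation twice. Let $Z$ be the set of vertices $x$ with $x\not\preceq g$ and $x\not\succeq h$, for some $g$ and $h$.
\begin{quote}
($\dagger$) If every vertex of $D[Z]$ reaches at most $s$ vertices in $D[Z]$, and $\ell\not\preceq g$, then all but at most $s$ elements $y\in\up(\ell)$ satisfy $y\succeq h$.
\end{quote}
Indeed, let $y\in\up(\ell)$ with $y\not\succeq h$. No vertex on a path from $\ell$ to $y$ is $\preceq g$ or $\succeq h$, so the path lies in $D[Z]$.

\begin{lemma}\label{lem:probe}
For any vertex $\theta$, we can ensure with $O(n/t)$ comparisons that $\theta$ is good or a bound.
\end{lemma}
\begin{proof}
Let $Z$ be the current set of vertices that are incomparable with $\theta$ under $\preceq$. While $D[Z]$ has a central vertex, compare it with $\theta$. Either outcome removes more than $t$ vertices from $Z$, so this takes at most $n/t$ comparisons. Then compare $\theta$ with every vertex that reaches more than $s$ vertices in $D[Z]$. By Lemma~\ref{lem:sparse} there are $O(n/t)$ of these. If $\theta$ is not a bound now, some $\ell\in L$ has $\ell\not\preceq\theta$, and ($\dagger$) with $g=h=\theta$ shows that $\theta$ is good.\qed
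\end{proof}

\subsection*{The Search}

\begin{proof}[of Lemma~\ref{lem:bound}]
We maintain a good vertex $g$ and a value $h>g$ that is either $+\infty$ or a bound. Initially $g$ is any element of $L$, which is good because all of $\up(g)$ is $\succeq g$, and $h=+\infty$. Let $Z$ be the current set of vertices $x$ with $x\not\preceq g$ and $x\not\succeq h$. This set only shrinks.

To \emph{resolve} a set $J$ of vertices, first sort it. While $J\cap Z\neq\emptyset$, take a median $\theta$ of $J\cap Z$ and compare it with $g$ and $h$. If $g<\theta<h$, apply Lemma~\ref{lem:probe}, and set $g:=\theta$ if $\theta$ is good and $h:=\theta$ otherwise. Each iteration removes at least half of $J\cap Z$ from $Z$. Resolving $J$ thus costs $O((|J|+n/t)\log n)$ comparisons.

A \emph{packing} is a family of disjoint subsets of $Z$. Each subset consists of a centre, $t$ other vertices that the centre reaches in $D[Z]$, and $t$ other vertices that reach the centre in $D[Z]$. Finding an inclusion-maximal packing requires no comparisons. The search has three steps.
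\begin{enumerate}
\item Find a maximal packing. If it has at least $n/t^{3/2}$ members, resolve their centres and repeat this step.
\item Resolve the set of all vertices in the last packing.
\item Resolve the set of vertices that reach more than $s$ vertices in $D[Z]$.
\end{enumerate}

When a centre leaves $Z$, so do $t$ other vertices of its subset. Each repetition of Step~1 therefore removes at least $n/\sqrt t$ vertices from $Z$, and there are at most $\sqrt t$ repetitions. Each resolves at most $n/t$ centres. Step~2 resolves $O(n/\sqrt t)$ vertices. After it, $D[Z]$ has no central vertex, since such a vertex would extend the last packing. By Lemma~\ref{lem:sparse}, Step~3 then resolves $O(n/t)$ vertices. The total cost is $O((n/\sqrt t)\log n)=O(n^{7/8}\log n)$ comparisons.

If $g$ is now a bound, we return $b=g$ together with an $\ell$ that shows it to be good. Otherwise, choose $\ell\in L$ with $\ell\not\preceq g$. By ($\dagger$), all but at most $s$ elements of $\up(\ell)$ are $\succeq h$. Since $|\up(\ell)|>s$, the value $h$ is finite and hence a bound. We return $b=h$ and $\ell$.\qed
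\end{proof}

\begin{thebibliography}{99}

\bibitem{And}
D.~Andersson.
Solving min-max problems with applications to games.
arXiv:0801.4130, 2008.

\bibitem{AHMS}
D.~Andersson, K.~A. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen.
Deterministic graphical games revisited.
\emph{J. Logic Comput.}, 22(2):165--178, 2012.

\bibitem{BFPRT}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{J. Comput. Syst. Sci.}, 7:448--461, 1973.

\bibitem{CKTZZ}
S.~Chechik, H.~Kaplan, M.~Thorup, O.~Zamir, and U.~Zwick.
Bottleneck paths and trees and deterministic graphical games.
In \emph{STACS 2016}, LIPIcs 47, 27:1--27:13, 2016.

\bibitem{Cole}
R.~Cole.
Slowing down sorting networks to obtain faster sorting algorithms.
\emph{J. ACM}, 34(1):200--208, 1987.

\bibitem{Day}
D.~E. Daykin.
A lattice is distributive iff $|A||B|\leq|A\vee B||A\wedge B|$.
\emph{Nanta Math.}, 10:58--60, 1977.

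\bibitem{DZ}
D.~Dor and U.~Zwick.
Selecting the median.
\emph{SIAM J. Comput.}, 28(5):1722--1758, 1999.

\bibitem{FR}
R.~W. Floyd and R.~L. Rivest.
Expected time bounds for selection.
\emph{Commun. ACM}, 18(3):165--172, 1975.

\bibitem{GT}
H.~N. Gabow and R.~E. Tarjan.
Algorithms for two bottleneck optimization problems.
\emph{J. Algorithms}, 9(3):411--417, 1988.

\bibitem{Gor}
E.~Gorbachev.
Bottleneck paths reduce to deterministic graphical games and a counterexample to a claimed linear-time algorithm.
arXiv:2608.04279, 2026.

\bibitem{Meg}
N.~Megiddo.
Applying parallel computation algorithms in the design of serial algorithms.
\emph{J. ACM}, 30(4):852--865, 1983.

\bibitem{Pat}
M.~Paterson.
Progress in selection.
In \emph{SWAT 1996}, LNCS 1097, 368--379, 1996.

\bibitem{PR}
S.~Pettie and V.~Ramachandran.
An optimal minimum spanning tree algorithm.
\emph{J. ACM}, 49(1):16--34, 2002.

\bibitem{Pun}
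A.~P. Punnen.
A fast algorithm for a class of bottleneck problems.
\emph{Computing}, 56:397--401, 1996.

\bibitem{SPP}
A.~Sch\"onhage, M.~Paterson, and N.~Pippenger.
Finding the median.
\emph{J. Comput. Syst. Sci.}, 13:184--199, 1976.

\bibitem{Med}
Improved worst-case comparison bounds for deterministic median selection.
Preprint, arXiv:2612.41261.

\bibitem{Small}
Improved bounds on selecting the $i$-th largest of $n$ elements for $n\leq32$.
Preprint, arXiv:2612.49678.

\end{thebibliography}

\end{document}
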